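# Nearly Sharp Competitive Ratios for Online Multiset Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In ONLINE MULTISET SUBMODULAR COVER (OMSC), subsets arrive one by one. An algorithm may take copies of a subset only on its arrival, and may dismiss them later. It pays for the copies it holds and for the requirements it leaves uncovered, and it is not told when the input ends. Let $\rho_{\max}$ be the largest cost effectiveness of a subset. Halldórsson and Rawitz gave an $O(\log(\rho_{\max})\sqrt{\rho_{\max}})$-competitive algorithm that does not know $\rho_{\max}$, and asked whether the logarithm can be removed.

We remove it and determine the leading constant to within 4.5%. We give two deterministic algorithms that use dismissals and do not know $\rho_{\max}$. The first pays at most $\sqrt{8P\cdot\mathrm{OPT}}$, where $P$ is the total initial penalty, and is therefore $\sqrt{8\rho_{\max}}$-competitive. The second has ratio $2.09\sqrt{\rho_{\max}}+O(1)$. We also prove two lower bounds for randomized algorithms with dismissals, on instances of unrestricted size. If $\rho_{\max}$ is known, the optimal ratio is exactly $2\sqrt{\rho_{\max}}-1$. If it is unknown, a ratio of $2.0009\sqrt{\rho_{\max}}+O(1)$ is impossible.

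**Keywords** Online algorithms · Submodular cover · Dismissals · Team formation · Lower bounds

## 1 Introduction

An instance of MULTISET SUBMODULAR COVER has elements $u_1,\dots,u_n$ and subsets $S_1,\dots,S_m$, where a copy of $S_i$ costs $c_i>0$. Element $u_j$ has a requirement $b_j$, a penalty $p_j$ per missing unit, and a coverage function $f_j$. This function maps multicollections of subsets to $[0,b_j]$. It is nondecreasing and submodular, and $f_j(\emptyset)=0$. If a multicollection $\mathcal C$ has $x_i$ copies of $S_i$, then

$$\mathrm{COST}(\mathcal C)\triangleq\sum_i c_ix_i+\sum_j p_j\bigl(b_j-f_j(\mathcal C)\bigr).$$

We denote the minimum cost by OPT. The *constrained* variant requires $x_i\le 1$, and the *unconstrained* variant allows any $x_i\in\mathbb N$.

In the online problem, OMSC [8], the requirements and penalties are known initially and the subsets arrive in sequence. Copies of a subset can be taken only when it arrives. They can be dismissed at any later time, but never recovered. An algorithm is $\Gamma$-competitive if its expected cost is at most $\Gamma\cdot\mathrm{OPT}$ on every fixed input. The end of the input is not announced, so this must hold after every arrival. The motivating example is team formation: subsets are candidates who must be hired or rejected at the interview, and penalties are the prices of outsourcing.

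The *cost effectiveness* of a subset is the penalty that one copy saves on its own, divided by its cost. Its maximum is denoted by $\rho_{\max}$. Fraigniaud et al. [6] introduced the special case ONLINE MULTISET MULTICOVER (OMM), in which coverage is additive up to the requirement. They proved a lower bound of $\Omega(\sqrt{\rho_{\max}})$ and matched its order when $\rho_{\max}$ is known. They also showed that when it is unknown, dismissals are needed for any ratio $o(\rho_{\max})$.

Halldórsson and Rawitz [8] gave a $2\sqrt{\rho_{\max}}$-competitive algorithm for OMSC with known $\rho_{\max}$. Their main theorem is a ratio of $O(\log(\rho_{\max})\sqrt{\rho_{\max}})$ for unknown $\rho_{\max}$. They left open whether $O(\sqrt{\rho_{\max}})$ is attainable, even for OMM. We know of no later improvement.

### 1.1 Our Contribution

All four theorems below hold for both the constrained and the unconstrained variant. Let $P=\sum_jp_jb_j$.

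We first answer the question of [8]. We give a deterministic algorithm with dismissals that does not know $\rho_{\max}$ and pays at most $\sqrt{8P\cdot\mathrm{OPT}}$ (Theorem 1). Since $P/\mathrm{OPT}\le\rho_{\max}$, its ratio is at most $\sqrt{8\rho_{\max}}$. The first form of the bound can be much stronger, because one very cheap subset with negligible coverage inflates $\rho_{\max}$ but hardly changes $P/\mathrm{OPT}$. The logarithm disappears for a simple reason: the costs of solutions with geometrically increasing thresholds are bounded by a geometric series.

Our main algorithm, also deterministic and in the same setting, has ratio $2.09\sqrt{\rho_{\max}}+O(1)$ (Theorem 2). The additive constant is large, so the gain over Theorem 1 is asymptotic.

We then show that little room remains. For known $\rho_{\max}$, the optimal ratio is exactly $2\sqrt{\rho_{\max}}-1$, and neither randomization nor dismissals help (Theorem 3). The upper bound is implicit in [8], and the lower bound is new. For unknown $\rho_{\max}$, no randomized algorithm has ratio $2.0009\sqrt{\rho_{\max}}+O(1)$ (Theorem 4). Thus, not knowing $\rho_{\max}$ strictly increases the leading constant, but by less than 4.5%. Both lower bounds use set cover instances with penalties, with no limit on the number of elements or subsets.

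| $\rho_{\max}$ | Earlier bounds [6, 8] | This paper |
|---|---|---|
| known | $\Omega(\sqrt{\rho_{\max}})$ and $2\sqrt{\rho_{\max}}-1$ | exactly $2\sqrt{\rho_{\max}}-1$ |
| unknown | $\Omega(\sqrt{\rho_{\max}})$ and $O(\log(\rho_{\max})\sqrt{\rho_{\max}})$ | $\Theta(\sqrt{\rho_{\max}})$, leading constant in $[2.0009,\,2.09]$ |

### 1.2 Related Work

Our algorithms build on the threshold rule of [6, 8]. From [8] we also take the idea of running many thresholds in parallel and discarding the low ones. Nikolakaki, Ene and Terzi [10] use a fixed threshold to maximize a submodular function minus a linear cost online.

Parallel thresholds are a standard tool in streaming submodular maximization [2] and submodular cover [3]. Kazemi et al. [9] removed a logarithmic factor from the memory bound of [2] by discarding low thresholds and summing a geometric series.

Closest to Theorem 1 is the semi-streaming set cover algorithm of Emek and Rosén [4]. It covers all but an $\varepsilon$ fraction of the weight at $O(1/\varepsilon)$ times the cost of an optimal full cover, for all $\varepsilon$ at once. Its analysis also sums costs over geometric levels of effectiveness. That algorithm assigns a level to each element and treats ordinary set cover.

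Our lower bounds hide one useful subset among many symmetric ones in each of many phases. We take this device, and its realization by coverage functions, from Feldman, Norouzi-Fard, Svensson and Zenklusen [5], who used it for streaming submodular maximization. The additional difficulty here is to keep every subset's cost effectiveness bounded while the optimum nearly attains that bound. We do so by feeding new elements into the construction at a steady rate.

Online covering with arriving *elements* [1, 7] is a different problem.

### 1.3 Paper Organization

Section 2 fixes notation and analyzes the threshold rule. Sections 3 and 4 present the two algorithms, and Section 5 proves the lower bounds. Section 6 treats capacities, and Section 7 concludes.

## 2 Preliminaries

Define

$$F(\mathcal C)=\sum_jp_jf_j(\mathcal C),\qquad \mathrm{pen}(\mathcal C)=P-F(\mathcal C),\qquad c(\mathcal C)=\sum_ic_ix_i .$$

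We assume $P>0$. The union of multicollections takes the largest multiplicity of each subset. Let $F(S\mid\mathcal C)$ be the increase in $F$ when one more copy of $S$ is added to $\mathcal C$. As in [8], copies count as distinct items, so submodularity says that $F(S\mid \mathcal C)$ does not increase as $\mathcal C$ grows.

Let $\rho(i)=F(\{S_i\})/c_i$ and $\rho_{\max}=\max\{1,\max_i\rho(i)\}$. We write $\bar\rho$ for the value of $\rho_{\max}$ on the input seen so far. Throughout, $\mathcal C^*$ is an optimal solution, with multiplicities $x^*_i$. Submodularity gives the following.

**Observation 1** $P\le \mathrm{pen}(\mathcal C^*)+\sum_i\rho(i)c_ix_i^*\le\rho_{\max}\cdot\mathrm{OPT}$.

A *run* maintains its own multicollection $\mathcal C$, initially empty, and a threshold $\tau>0$. In step $i$ it adds copies of $S_i$ one at a time, as long as another copy is allowed and $F(S_i\mid\mathcal C)\ge\tau c_i$. The threshold may change after an addition. Let $\tau_i$ be its value at the end of step $i$. The next lemma is the usual analysis of this rule (cf. [6, 8]).

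**Lemma 1** *Every run satisfies $\mathrm{pen}(\mathcal C)\le\mathrm{pen}(\mathcal C^*)+\sum_i\tau_ic_ix_i^*$.*

**Proof** If $x_i^*>x_i$, then another copy of $S_i$ was allowed at the end of step $i$. Its marginal value was therefore less than $\tau_ic_i$. By monotonicity and submodularity,

$$F(\mathcal C^*)-F(\mathcal C)\le F(\mathcal C\cup\mathcal C^*)-F(\mathcal C)\le\sum_{i:\,x_i^*>x_i}(x_i^*-x_i)\tau_ic_i. \qquad\square$$

A copy added under threshold $\tau$ costs at most $1/\tau$ times the penalty it saves. Hence a run $\mathcal C_\theta$ with a fixed threshold $\theta\ge1$ satisfies

$$c(\mathcal C_\theta)\le F(\mathcal C_\theta)/\theta\le P/\theta\qquad\text{and}\qquad\mathrm{pen}(\mathcal C_\theta)\le\theta\cdot\mathrm{OPT}.\tag{1}$$

Both of our algorithms start with infinitely many independent *active* runs and hold their union. *Aborting* a run ends it permanently and dismisses the copies that no active run holds. A run whose initial threshold exceeds $\bar\rho$ is still empty and need not be stored. As in [8], only $O(1+\log\bar\rho)$ runs are therefore explicit at any time.

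## 3 Removing the Logarithmic Factor

Algorithm PRUNE has a run $\mathcal C_\theta$ with fixed threshold $\theta$ for each $\theta\in\{3,9,27,\dots\}$. Its decisions to abort are based on the penalties of the runs.

**Algorithm 1: PRUNE.** When $S_i$ arrives:

1. Let every active run process $S_i$.
2. Find the largest active $\theta$ with $\mathrm{pen}(\mathcal C_\theta)\le 9P/(2\theta)$.
3. Abort all runs with thresholds below $\theta$.

Line 2 is well defined. The value $\theta=3$ passes the test initially, a run that passes keeps passing, and an empty run with $\theta\ge9$ fails.

**Theorem 1** *Algorithm PRUNE does not use $\rho_{\max}$, and its solution $\mathcal C$ for constrained or unconstrained OMSC satisfies*

$$\mathrm{COST}(\mathcal C)\le\sqrt{8P\cdot\mathrm{OPT}}\le\sqrt{8\rho_{\max}}\cdot\mathrm{OPT}.$$

**Proof** Let $\theta$ be the value found in the last step, and put $v=\theta^2\,\mathrm{OPT}/P$. The run with threshold $3\theta$ fails the test, so (1) gives

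$$\frac{3P}{2\theta}<\mathrm{pen}(\mathcal C_{3\theta})\le3\theta\cdot\mathrm{OPT}.$$

Thus $v>1/2$.

By (1), the active runs cost at most $\sum_{k\ge0}P/(3^k\theta)=3P/(2\theta)$ in total. Also, $\mathrm{pen}(\mathcal C)\le\mathrm{pen}(\mathcal C_\theta)\le\min\{\theta\,\mathrm{OPT},\,9P/(2\theta)\}$. Therefore

$$\mathrm{COST}(\mathcal C)\le\frac{3/2+\min\{v,9/2\}}{\sqrt v}\,\sqrt{P\cdot\mathrm{OPT}}.$$

If $v\le9/2$, the fraction is at most $\sqrt8$, because $8v-(v+3/2)^2=(v-1/2)(9/2-v)\ge0$. Otherwise it equals $6/\sqrt v<\sqrt8$. The second inequality of the theorem follows from Observation 1. $\square$

## 4 A Nearly Optimal Leading Constant

PRUNE loses in two ways: its thresholds may miss the best value, and it pays for the higher thresholds that it keeps in reserve. A finer grid reduces the first loss and increases the second. We resolve this conflict with two observations.

First, if a run still leaves a fixed fraction of $P$ uncovered, then OPT is large. In that case a fine grid of runs near and above its threshold costs only $O(\mathrm{OPT})$. Second, a run that has covered almost everything can lower its threshold at little cost, and then it loses almost nothing on later subsets. Among runs of the second kind, it will suffice to keep a sparse *ladder* with ratio 12 and a well chosen base.

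Fix $0<\varepsilon\le1/100$, and define

$$\beta=\frac{12}{11},\qquad M=\frac{100}{\varepsilon},\qquad\lambda=12^{1/d},\quad\text{where } d=\left\lceil\frac{\ln12}{\ln(1+\varepsilon)}\right\rceil .$$

Then $\lambda\le1+\varepsilon$ and $\lambda/(\lambda-1)=O(1/\varepsilon)$. The *levels* are the numbers $\lambda^k$ for integers $k\ge0$. If $\theta$ is a level, so is $12\theta$.

Each level $\theta$ has a run $\mathcal C_\theta$. The level is *open* while $\mathrm{pen}(\mathcal C_\theta)>\varepsilon^2P$. Its threshold is $\theta$ while it is open and $\varepsilon\theta$ afterwards. The copies added afterwards cost at most $\varepsilon^2P/(\varepsilon\theta)$ in total. Together with Lemma 1, this shows that every active level satisfies

$$c(\mathcal C_\theta)\le(1+\varepsilon)P/\theta\qquad\text{and}\qquad\mathrm{pen}(\mathcal C_\theta)\le\theta\cdot\mathrm{OPT}.\tag{2}$$

The algorithm maintains a base level $\theta_0$ and an index $\ell$. The *rungs* of the ladder are the levels $\theta_k=12^k\theta_0$ for $k\ge0$. Initially $\bar\rho=1$, $\ell=0$, and $\theta_0$ is the smallest level that is at least $\sqrt\beta$. We regard the initialization as a reset in step 0.

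**Algorithm 2: LADDER.** When $S_i$ arrives:

1. Update $\bar\rho$, and let every active level process $S_i$.
2. Let $\Lambda$ be the smallest active open level.
3. If $\Lambda/M\le\sqrt{\bar\rho}$, *reset*: let $\theta_0$ be the smallest level that is at least $\sqrt{\beta\bar\rho}$, and set $\ell\leftarrow0$.
4. If $\mathrm{pen}(\mathcal C_{\theta_k})\le12\beta P/\theta_k$ for some $k>\ell$, set $\ell$ to the largest such $k$.
5. Abort every level below $\Lambda/M$, except for the rungs $\theta_\ell,\theta_{\ell+1},\dots$

We check that the algorithm is well defined. All sufficiently high levels are active and empty, so they are open and fail the test in Line 4. The value $\Lambda$ never decreases, so no level that is at least $\Lambda/M$ has been aborted. At a reset we have $\theta_0\ge\Lambda/M$, and hence all the new rungs are active. Until the next reset, $\ell$ does not decrease, and Line 5 protects the rungs from $\theta_\ell$ upward.

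For the analysis, consider the state after the last step. Let $\mathcal C$ be the solution, and write

$$\rho=\rho_{\max},\qquad\theta=\theta_\ell,\qquad D=\beta P/\theta+\mathrm{pen}(\mathcal C_\theta).$$

The penalty of a run never increases, so Line 4 ensures that

$$\mathrm{pen}(\mathcal C_{12\theta})>\beta P/\theta,\qquad\text{and}\qquad\mathrm{pen}(\mathcal C_\theta)\le12\beta P/\theta\ \text{ if }\ell\ge1.\tag{3}$$

We first show that the fine grid adds only a constant to the ratio.

**Lemma 2** $\mathrm{COST}(\mathcal C)\le(1+\varepsilon)D+O(\varepsilon^{-4})\cdot\mathrm{OPT}$.

**Proof** Level $\Lambda$ is open, so (2) gives $\varepsilon^2P<\Lambda\cdot\mathrm{OPT}$. Hence the levels from $\Lambda/M$ upward cost at most

$$(1+\varepsilon)\,\frac{\lambda}{\lambda-1}\cdot\frac{MP}{\Lambda}=O(\varepsilon^{-4})\cdot\mathrm{OPT}.$$

Every other active level is a rung that is at least $\theta$. These rungs cost at most $(1+\varepsilon)\sum_{k\ge0}P/(12^k\theta)=(1+\varepsilon)\beta P/\theta$. Finally, $\mathrm{pen}(\mathcal C)\le\mathrm{pen}(\mathcal C_\theta)$. $\square$

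To bound $D$, define

$$r=\theta_0/\sqrt\beta,\qquad\hat\rho=\lambda^2\rho,\qquad V=(1+2\varepsilon)\,\mathrm{OPT}.$$

By the choice of $\theta_0$, we have $1\le r^2\le\hat\rho$. Moreover, $\rho(i)\le r^2$ for every step $i$ up to and including the last reset. The next lemma charges the penalties of the two lowest remaining rungs to the part of the optimum with low cost effectiveness.

**Lemma 3** *Suppose that $\theta\le8\sqrt\rho$. Then there is a number $a\in[0,V]$ such that*

$$\mathrm{pen}(\mathcal C_\theta)\le\theta a,\qquad\mathrm{pen}(\mathcal C_{12\theta})\le12\theta a,\qquad P\le r^2a+\hat\rho\,(V-a).$$

**Proof** Call $S_i$ *weak* if $\rho(i)\le r^2+\varepsilon\rho$. Let $\theta'\in\{\theta,12\theta\}$, and note that this level has been active throughout.

We claim that if $\theta'$ is open at the end of step $i$, then $S_i$ is weak. This is clear up to and including the last reset. A later step $i$ has no reset, and in that step $\Lambda\le\theta'\le96\sqrt\rho$. Hence, with the values of that step,

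$$\rho(i)\le\bar\rho<(\Lambda/M)^2\le\varepsilon\rho ,$$

which proves the claim.

Define

$$a_0=\mathrm{pen}(\mathcal C^*)+\sum_{S_i\text{ weak}}c_ix_i^*\le \mathrm{OPT},\qquad a=a_0+\varepsilon\,\mathrm{OPT}.$$

By the claim, the run of level $\theta'$ has $\tau_i=\varepsilon\theta'$ whenever $S_i$ is not weak. Lemma 1 therefore gives $\mathrm{pen}(\mathcal C_{\theta'})\le\theta'a_0+\varepsilon\theta'\,\mathrm{OPT}=\theta'a$.

By Observation 1 and $r\ge1$,

$$P\le(r^2+\varepsilon\rho)a_0+\rho(\mathrm{OPT}-a_0)\le r^2a+\rho\bigl((1+\varepsilon)\mathrm{OPT}-a_0\bigr)=r^2a+\rho(V-a).$$

Since $\rho\le\hat\rho$ and $a\le V$, the lemma follows. $\square$

**Lemma 4** $D\le2\sqrt{\beta\hat\rho}\;V$.

**Proof** Suppose first that $\theta>8\sqrt\rho$. Since $\theta_0\le\lambda\sqrt{\beta\rho}$, we have $\ell\ge1$. By (3) and Observation 1,

$$D\le13\beta P/\theta\le\tfrac{13\beta}{8}\sqrt\rho\cdot\mathrm{OPT}<2\sqrt\rho\cdot\mathrm{OPT}.$$

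Now suppose that $\theta\le8\sqrt\rho$, and take $a$ from Lemma 3. Put

$$v=\max\left\{\frac1{12},\ \frac{\theta\,\mathrm{pen}(\mathcal C_\theta)}{\beta P}\right\},\qquad a'=\frac{\beta Pv}{\theta^2},\qquad w=\frac{r^2a'}{P}=\frac{v}{144^{\ell}}.$$

Lemma 3 and (3) give $a\ge\mathrm{pen}(\mathcal C_\theta)/\theta$ and $a>\beta P/(12\theta^2)$, so $a'\le a$. As $r^2\le\hat\rho$, it follows that

$$P\le r^2a'+\hat\rho\,(V-a')\qquad\text{and}\qquad a'\le V.$$

With $\xi=\sqrt{\hat\rho}/r\ge1$ and $B=r\sqrt{\hat\rho}\,V/P$, these two inequalities read

$$B\ge\xi w+\frac{1-w}{\xi}\qquad\text{and}\qquad B\ge\xi w.\tag{4}$$

We also have $D\le\beta P(1+v)/\theta$ and $\theta=12^\ell\sqrt\beta\,r$. It therefore suffices to prove

$$1+v\le2\cdot12^\ell B.\tag{5}$$

Note that if $\ell\ge1$, then $v\le12$ by (3), and hence $w\le1/12$.

*Case 1: $w>1/2$.* Here $\ell=0$ and $v=w$. Both right-hand sides in (4) are nondecreasing in $\xi\ge1$. Thus $B\ge\max\{1,v\}$, which implies (5).

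*Case 2: $w\le1/2$.* By (4) and the AM–GM inequality, $B\ge2\sqrt{w(1-w)}$. So (5) follows from

$$(1+v)^2\le16v\left(1-v/144^\ell\right).$$

The right side minus the left side is concave in $v$. The range of $v$ is $[1/12,1/2]$ if $\ell=0$ and $[1/12,12]$ if $\ell\ge1$, so we only check the endpoints.

- At $v=1/12$, the left side is $169/144$ and the right side is at least $176/144$.
- At $v=1/2$ with $\ell=0$, the two sides are $9/4$ and $4$.
- At $v=12$ with $\ell\ge1$, the left side is $169$ and the right side is at least $176$. $\square$

**Theorem 2** *For every $\varepsilon\in(0,1/100]$, Algorithm LADDER does not use $\rho_{\max}$, and its competitive ratio for constrained or unconstrained OMSC is at most*

$$2\sqrt{12/11}\,(1+\varepsilon)^2(1+2\varepsilon)\sqrt{\rho_{\max}}+O(\varepsilon^{-4}).$$

*For $\varepsilon=10^{-4}$, this is at most $2.09\sqrt{\rho_{\max}}+O(1)$.*

**Proof** Combine Lemmas 2 and 4, using $\lambda\le1+\varepsilon$ and $2\sqrt{12/11}<2.089$. $\square$

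## 5 Lower Bounds

In a *set cover instance*, every requirement is 1, and an element is covered exactly when some held subset contains it. Penalties are arbitrary. Such instances belong to OMM. Extra copies are useless in them, so the bounds below apply to both variants.

### 5.1 Hidden Subsets

The following construction adapts that of [5]. A *schedule* consists of finitely many *blocks* $j$ with masses $w_j>0$, *phases* $t=1,\dots,T$ with costs $c_t>0$, and *rates* $\pi_{tj}\in[0,1]$. A schedule and an integer $g$ define a random instance.

The elements are the pairs $(j,\omega)$ with $\omega\in\{0,1\}^{T\times g}$. The penalty of $(j,\omega)$ is $w_j$ times the probability of $\omega$ when its bits are independent and $\Pr[\omega_{ti}=1]=\pi_{tj}$. Elements of penalty zero are omitted. The *mass* of a set of elements is its total penalty. In particular, $P=\sum_jw_j$ does not depend on $g$.

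Choose $h_1,\dots,h_T\in\{1,\dots,g\}$ uniformly and independently. In phase $t$, the subsets

$$S_{ti}=\{(j,\omega):\ \omega_{ti}=1\text{ and }\omega_{sh_s}=0\text{ for all }s<t\},\qquad i=1,\dots,g,$$

arrive, each at cost $c_t$. The *hidden* subset of phase $t$ is $H_t=S_{th_t}$. The hidden subsets are pairwise disjoint. Every subset of phase $t$ meets block $j$ in mass

$$\mu_{tj}=w_j\,\pi_{tj}\prod_{s<t}(1-\pi_{sj}).$$

Expectations below are over $h_1,\dots,h_T$ and the random choices of the algorithm.

**Lemma 5** *Suppose that an algorithm has expected cost at most $Q$ at the end of phase $t$. Consider the end of phase $T$, or a later time such that all further arrivals are disjoint from $H_t$. Let $x_s$ be the expected number of subsets of phase $s$ held at that time, ignoring multiplicities. Then the expected uncovered mass of $H_t$ is at least*

$$\sum_j\mu_{tj}\prod_{s\le t}(1-\pi_{sj})^{x_s}-\frac{PQ}{c_t\,g},$$

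*where the sum is over the blocks with $\pi_{sj}<1$ for all $s\le t$.*

**Proof** The input up to the end of phase $t$ does not depend on $h_t$. At that point, the algorithm holds at most $Q/c_t$ subsets of phase $t$ in expectation. So it holds $H_t$ with probability at most $Q/(c_tg)$, and it cannot obtain $H_t$ afterwards.

Fix an outcome in which $H_t$ is not held, and let $X_s$ be the number of held subsets of phase $s$. An element of $H_t$ lies in no other hidden subset and in no subset that arrives after phase $t$. For $s\le t$ and $i\ne h_s$, it lies in $S_{si}$ exactly when $\omega_{si}=1$. Within a block, these bits are independent of each other and of the bits that define $H_t$. Hence the uncovered mass of $H_t$ is at least

$$\sum_j\mu_{tj}\prod_{s\le t}(1-\pi_{sj})^{X_s}.$$

This expression never exceeds $P$. It therefore remains a lower bound in every outcome if we subtract $P$ whenever $H_t$ is held. It is convex in $(X_s)$, so Jensen's inequality completes the proof. $\square$

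Since $\mathrm{OPT}\le P$ on every prefix, we may take $Q=\Gamma P$ for an algorithm with ratio at most $\Gamma$ on all prefixes. For a fixed schedule, the error term then vanishes as $g\to\infty$.

### 5.2 Known $\rho_{\max}$

**Theorem 3** *Let $\rho>1$. If it is known in advance that $\rho_{\max}=\rho$, then the optimal competitive ratio for OMSC is exactly $2\sqrt\rho-1$. A deterministic algorithm without dismissals attains it. The lower bound holds for randomized algorithms with dismissals, on set cover instances of unrestricted size with unit costs.*

**Proof** The upper bound is implicit in the proof of [8, Theorem 1]. For $\theta=\sqrt\rho$, (1) and Observation 1 give

$$\mathrm{COST}(\mathcal C_\theta)\le\frac P\theta+\Bigl(1-\frac1\theta\Bigr)\mathrm{pen}(\mathcal C_\theta)\le(2\theta-1)\,\mathrm{OPT}.$$

For the lower bound, fix $\delta\in(0,1)$ and positive integers $L$ and $N$. Put $\gamma=1-\delta$ and $\eta=-\ln\gamma$. The schedule has $T=N+L$ phases of unit cost and $T$ blocks. Block 1 has mass $\rho/\delta$, and every other block has mass $\rho$. Let $\pi_{tj}=\delta$ for $j\le t$, and $\pi_{tj}=0$ otherwise.

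Every subset of phase $t$ has mass

$$\rho\gamma^{t-1}+\rho\delta\sum_{j=2}^t\gamma^{t-j}=\rho .$$

So $\rho_{\max}=\rho$ on every nonempty prefix. The hidden subsets cover mass $T\rho$ out of $\rho/\delta+(T-1)\rho$, and thus $\mathrm{OPT}\le N+L+\rho/\delta$.

Consider a $\Gamma$-competitive algorithm. Apply Lemma 5 to every $H_t$ at the end of the input, and let $x=\frac1N\sum_tx_t$. We keep only the terms with $j\le N$ and $t=j+k-1$, where $1\le k\le L$. Such a term is at least $\rho\delta\,\gamma^{k}\,\gamma^{x_j+\dots+x_{j+k-1}}$. For fixed $k$, the average of $x_j+\dots+x_{j+k-1}$ over $j\le N$ is at most $kx$. By convexity,

$$\frac{\mathbb E[\mathrm{COST}]}{N}\ge x+\rho\delta\sum_{k=1}^L\gamma^{k(1+x)}-o(1)\qquad\text{as }g\to\infty.$$

Comparison with an integral gives $\sum_{k\ge1}\gamma^{k(1+x)}\ge\frac1{\eta(1+x)}-1$. The terms with $k>L$ sum to at most $\gamma^L/\delta$. Moreover,

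$$x+\frac{\rho\delta/\eta}{1+x}\ge2\sqrt{\rho\delta/\eta}-1 .$$

Letting $g\to\infty$, we obtain

$$\Gamma\cdot\frac{N+L+\rho/\delta}{N}\ge2\sqrt{\rho\delta/\eta}-1-\rho\delta-\rho\gamma^L .$$

Now let $N\to\infty$, then $L\to\infty$, and then $\delta\to0$. Since $\delta/\eta\to1$, we get $\Gamma\ge2\sqrt\rho-1$. $\square$

### 5.3 Unknown $\rho_{\max}$

The next construction has *main* phases that already force a leading constant close to 2. It also has *side* phases, whose subsets become valuable if one more subset with much higher cost effectiveness arrives. An algorithm that cannot rule out this arrival must pay to keep some of them.

**Theorem 4** *For every constant $C$, no randomized algorithm with dismissals that is not given $\rho_{\max}$ is $(2.0009\sqrt{\rho_{\max}}+C)$-competitive on all set cover instances.*

**Proof** Suppose that such an algorithm exists, with $C\ge0$. Let $\alpha=2.0009$ and $\kappa=1/50$. Take positive integers $N\ge L$ and a real $R\ge\max\{550,C\}$. The schedule has $N$ blocks of mass $R^2$ and two kinds of phases.

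- There are $N+L$ main phases of cost 1. The $t$th main phase has rate $\pi=10/(RL)$ on block $j$ if $j\le t<j+L$, rate 1 if $t=j+L$, and rate 0 otherwise.
- Each block $j$ has one side phase of cost $\kappa^2$, placed just before main phase $j+L$. It has rate $\pi'=11\kappa/R$ on block $j$ and rate 0 on the other blocks.

Let $I$ be the resulting instance. A main subset has mass at most

$$R^2\Bigl(\sum_{k=1}^L\pi(1-\pi)^{k-1}+(1-\pi)^L\Bigr)=R^2 .$$

A side subset has cost effectiveness at most $11R/\kappa\le R^2$. The hidden subsets cover every element. Thus

$$\rho_{\max}(I)\le R^2,\qquad\mathrm{OPT}(I)\le N+L+\kappa^2N .$$

Form $I'$ by appending to $I$ one subset of cost $\kappa^2N$, consisting of all elements outside the hidden side subsets. Then

$$\rho_{\max}(I')\le R^2/\kappa^2,\qquad\mathrm{OPT}(I')\le2\kappa^2N .$$

Let $xNR$ and $yNR$ be the expected costs of the main and side subsets held at the end of $I$, ignoring multiplicities. Define $x'$ and $y'$ in the same way at the end of $I'$. Dismissed subsets cannot be recovered, so $x'\le x$ and $y'\le y$. By competitiveness on $I$, all four numbers are bounded by an absolute constant.

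Apply Lemma 5 to the hidden main subsets at the end of $I$. Keep the terms for block $j$ and main phase $j+k-1$, where $1\le k\le L$. Averaged over $j$, the expected number of held subsets from main phases $j,\dots,j+k-1$ is at most $kxR$. By convexity, and up to an error that vanishes as $g\to\infty$, the expected penalty divided by $NR$ is at least

$$\frac{10}{L}\sum_{k=1}^L(1-\pi)^{k-1+kxR}.$$

As $R\to\infty$, this converges uniformly for bounded $x$ to

$$\frac{10}L\sum_{k=1}^Le^{-10kx/L}\ \ge\ \int_0^{10}e^{-zx}\,dz-\frac{10}L .$$

Next apply Lemma 5 to the hidden side subsets at the end of $I'$, and average over the blocks in the same way. Up to a vanishing error, the expected penalty divided by $NR$ is at least

$$11\kappa\,(1-\pi)^{L+Lx'R}\,(1-\pi')^{yR/\kappa^2}.$$

As $R\to\infty$, this converges uniformly for bounded $x',y$ to $11\kappa\,e^{-10x'-11y/\kappa}$.

Let $L\to\infty$, choosing $N$, $R$ and $g$ successively large enough for all errors to vanish. Pass to a subsequence on which $x$, $y$ and $x'$ converge. By competitiveness on $I$ and on $I'$, the limits satisfy

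$$\alpha(1+\kappa^2)\ge y+\phi(x),\qquad\text{where }\phi(x)=x+\int_0^{10}e^{-zx}\,dz,\tag{6}$$

$$2\alpha\kappa\ge x'+11\kappa\,e^{-10x'}e^{-11y/\kappa}.\tag{7}$$

Suppose that $y\le\kappa/11$. Since $11/e>4.04$ and $40.4\kappa<1$, the right side of (7) is then at least

$$x'+4.04\kappa(1-10x')\ge4.04\kappa>2\alpha\kappa ,$$

which is impossible. Hence $y>\kappa/11=1/550$.

It remains to bound $\phi$. We have $\phi(0)=10$, and for $x>0$,

$$\phi(x)=2+\frac{(1-x)^2-e^{-10x}}{x}.$$

The concave function $1-x-e^{-5x}$ is nonnegative at $0$ and at $0.99$, so $\phi\ge2$ on $[0,0.99]$. For $x>0.99$, we have $\phi(x)\ge2-e^{-9.9}/0.99>1.9999$.

The right side of (6) therefore exceeds $1.9999+1/550>2.00171$. Its left side is $2.0009\cdot1.0004<2.00171$, a contradiction. $\square$

## 6 Capacitated Online Multiset Multicover

In capacitated OMM, each copy of a subset can supply only a limited total amount of coverage. A way of dividing this amount among the elements is called an *incarnation*, and $\rho'_{\max}$ is the largest cost effectiveness of an incarnation. Soft capacities allow many copies of a subset, and hard capacities allow one.

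We use two facts from [8, Section 5]. First, soft capacities reduce to uncapacitated OMM by presenting each incarnation as a separate subset. Second, with hard capacities, the largest penalty that a collection can save over all assignments is a nondecreasing submodular function of the collection [8, Lemma 6]. In both cases, every cost effectiveness is at most $\rho'_{\max}$. Our algorithms and their analyses use only $F$, $P$ and the costs, so they apply unchanged.

**Corollary 5** *Consider OMM with soft capacities, or with hard capacities when elements may be reassigned. There are deterministic algorithms with dismissals that do not know $\rho'_{\max}$ and have competitive ratios $\sqrt{8\rho'_{\max}}$ and $2.09\sqrt{\rho'_{\max}}+O(1)$.*

## 7 Conclusion

With dismissals, the optimal competitive ratio of OMSC is $\Theta(\sqrt{\rho_{\max}})$ whether or not $\rho_{\max}$ is known. When it is known, the ratio is exactly $2\sqrt{\rho_{\max}}-1$. When it is unknown, the leading constant lies between $2.0009$ and $2.09$. We have not determined this constant, nor whether randomization changes it.

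## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. *SIAM J. Comput.* **39**(2), 361–370 (2009)
2. Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: massive data summarization on the fly. In: KDD (2014)
3. Crawford, V.G.: Scalable bicriteria algorithms for non-monotone submodular cover. arXiv:2112.09985
4. Emek, Y., Rosén, A.: Semi-streaming set cover. *ACM Trans. Algorithms* **13**(1) (2016). arXiv:1404.6763
5. Feldman, M., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: The one-way communication complexity of submodular maximization with applications to streaming and robustness. In: STOC (2020). arXiv:2003.13459
6. Fraigniaud, P., Halldórsson, M.M., Patt-Shamir, B., Rawitz, D., Rosén, A.: Shrinking maxima, decreasing costs: new online packing and covering problems. *Algorithmica* **74**(4), 1205–1223 (2016)
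7. Gupta, A., Levin, R.: The online submodular cover problem. In: SODA, pp. 1525–1537 (2020)
8. Halldórsson, M.M., Rawitz, D.: Online multiset submodular cover. *Algorithmica* **86** (2024)
9. Kazemi, E., Mitrovic, M., Zadimoghaddam, M., Lattanzi, S., Karbasi, A.: Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. In: ICML (2019)
10. Nikolakaki, S.M., Ene, A., Terzi, E.: An efficient framework for balancing submodularity and cost. In: KDD (2021). arXiv:2002.07782
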